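# Which tiny clusters can be seen from marginal counts? A sharp boundary with an arithmetic phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from a Gaussian mixture is reduced to its one-dimensional histograms. We determine the exponent $\gamma^*$ above which an extra cluster of about $n^\gamma$ points can still be detected reliably. It can be far below the exponent of every single margin. Below $\gamma^*$, the smallest sum of error probabilities does not always tend to $1$. It tends to $1/q$, where $q$ is an integer determined by the layout of the clusters. In dimension two $q=1$, and in dimension three every value occurs. A single test on coarse grids attains these limits, and for generic mixtures it needs only the number of large clusters.

## 1. Introduction

### 1.1 Motivation: tiny clusters after data reduction

Antonazzo, Biernacki and Keribin [2021] cluster very large samples while storing only one histogram per variable. Their goal is to find small clusters that subsampling would miss. They prove identifiability results, fit the mixture by maximizing the product of the marginal likelihoods, and recover small classes in experiments.

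These results do not say **which tiny clusters survive the reduction**. One might guess that a cluster survives exactly when it stands out in some histogram. This is false. All the histograms count the same individuals, so a cluster that is hidden in each of them can make them disagree with one another.

### 1.2 Earlier approaches

- **Sparse mixture detection.** Sharp boundaries are known for independent Gaussian observations [Ingster 1997; Donoho and Jin 2004] and for general families [Cai and Wu 2014; Kotekal 2021]. Gao and Ma [2021] detect rare disagreements between two clusterings from paired data. In these settings the optimal risk tends to $0$ on one side of the boundary and to $1$ on the other. This theory applies to one margin, but not to several dependent ones.

- **Broken samples.** Here two columns are observed without their pairing [DeGroot et al. 1971]. Bai and Hsing [2005] and Jiao et al. [2025] determine when their dependence can be detected. One test of Jiao et al. compares two column sums that should nearly agree, and we use this idea. A parity family under aggregation appears in [arXiv:2612.47709, Appendix A.1]. These results concern dependence rather than a rare component.

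- **Algebra of margins.** Integer moves between tables with equal margins are classical [Diaconis and Sturmfels 1998]. Embeddings of a support in an abelian group are a known obstruction in three-wise correlation problems [Bhangale et al. 2022]. Both ideas enter our proofs.

### 1.3 The answer in brief

A tiny cluster can reveal itself in three ways.

1. It creates an excess in one histogram.
2. It breaks a linear relation between the histograms.
3. It breaks a congruence between the histograms.

We show that nothing else helps, even with infinitely fine bins (Proposition 1), and that one test exploits all three (Proposition 2). Together these give the main result, Proposition 3. Proposition 4 treats unknown large clusters. The longer proofs are in the appendices.

## 2. Model

### 2.1 Gaussian background and tiny cluster

Fix a dimension $D$, positive proportions $\pi_1,\dots,\pi_K$ summing to one, means $\mu_0,\dots,\mu_K\in\mathbb R^D$, and positive definite matrices $\Sigma_0,\dots,\Sigma_K$. The matrices need not be diagonal, and their diagonal entries are written $\sigma_{kd}^2$.

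Let $\lambda=\sqrt{2\log n}$ and let $\phi_k$ be the density of $\mathcal N(\mu_k,\Sigma_k/\lambda^2)$. Up to a change of units, this is the usual calibration of sparse detection. The *background* is $f=\sum_{k=1}^K\pi_k\phi_k$, and the *tiny cluster* has density $\phi_0$. With $\|y\|_k^2=y^\top\Sigma_k^{-1}y$,

$$
\phi_k(x)=C_k\lambda^D n^{-\|x-\mu_k\|_k^2},\qquad 
\mathbb P_{\phi_k}\big(|X_d-\mu_{kd}|\ge r\sigma_{kd}\big)\le n^{-r^2}. \tag{1}
$$

Under $P_N$, the sample consists of $n-N$ draws from $f$ and $N$ draws from $\phi_0$, all independent. Our testing problem is

$$
H_0:\ x_i\overset{\text{iid}}\sim f,\qquad H_1:\ x_i\overset{\text{iid}}\sim(1-\varepsilon)f+\varepsilon\phi_0,\qquad n\varepsilon=n^\gamma,\quad 0<\gamma<\tfrac12. \tag{2}
$$

The *risk* of a test is the sum of its two error probabilities. We write TV for total variation distance, and "w.h.p." for "with probability tending to one".

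### 2.2 Marginal counts

A Cartesian grid with $B_d$ bins on axis $d$ has $B=\prod_dB_d$ cells $\mathcal B_b$. Only the marginal counts $\boldsymbol m=(\boldsymbol m_1,\dots,\boldsymbol m_D)$ are stored. Let $\mathcal F_{\boldsymbol m}$ be the set of nonnegative integer tables with these margins.

A sequence of grids is *fine* if $B=n^{o(1)}$ and, on each axis, the distance from any fixed real number to the nearest cut point tends to $0$. The number of bins may grow arbitrarily slowly.

We write $\boldsymbol m^\infty$ for the $D$ columns of the data, each sorted separately. It determines $\boldsymbol m$ for every grid.

### 2.3 Blocks and signatures

For $r>0$ and $1\le k\le K$, put

$$
I_{kd}(r)=(\mu_{kd}-r\sigma_{kd},\ \mu_{kd}+r\sigma_{kd}),\qquad 
\mathcal R_k(r)=\prod_dI_{kd}(r),\qquad 
\delta_d(t)=\min_{1\le k\le K}\frac{|t-\mu_{kd}|}{\sigma_{kd}}.
$$

The *$r$-blocks* of axis $d$ are the connected components of $\bigcup_kI_{kd}(r)=\{\delta_d<r\}$. A point $x$ is *$r$-covered* if each of its coordinates lies in an $r$-block. Its *signature* $s_r(x)$ is then the $0/1$ vector, indexed by the blocks of all axes, that marks these $D$ blocks. Define

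$$
q(r)=\min\Big\{j\ge1:\ j\,s_r(\mu_0)\in\sum_{k=1}^K\mathbb Z\,s_r(\mu_k)\Big\},
$$

with $q(r)=\infty$ if $\mu_0$ is not $r$-covered or if no such integer $j$ exists. Thus $q(r)$ is the order of the tiny cluster's signature modulo those of the background. Set

$$
q=q(1),\qquad \rho=\inf\{r>0:\ q(r)<\infty\}.
$$

Increasing $r$ merges blocks, which acts linearly on signatures. Hence $q(r')$ divides $q(r)$ whenever $r<r'$ and $q(r)<\infty$. Also, $q(r)$ is determined by finitely many strict inequalities of the form $r>\text{constant}$. So $q(r)=q$ for $r$ slightly below $1$. If $q<\infty$, the same holds slightly above $1$ under the generic condition

$$
|\mu_{kd}-\mu_{ld}|\ne\sigma_{kd}+\sigma_{ld}\qquad(1\le k,l\le K,\ 1\le d\le D). \tag{A}
$$

The critical exponents are

$$
\gamma_d=\min_{t\in\mathbb R}\Big\{\frac{(1-\delta_d(t)^2)_+}{2}+\frac{(t-\mu_{0d})^2}{\sigma_{0d}^2}\Big\},\qquad 
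\gamma_\times=\frac{(1-\rho^2)_+}{2},
$$

$$
\boxed{\ \gamma^*=\min(\gamma_1,\dots,\gamma_D,\gamma_\times).\ }
$$

They depend neither on the proportions nor on the correlations within clusters. We have $\gamma^*\le\frac12$. Moreover, the conditions $\gamma^*>0$, $\rho<1$ and $q<\infty$ are equivalent. Indeed, $\rho<1$ gives $\delta_d(\mu_{0d})<1$, and therefore $\gamma_d>0$, for every $d$.

### 2.4 Invisible clusters

**Proposition 1 (Invisibility).** *Let $N=N_n\ge1$ satisfy $\log N/\log n\to\gamma\in[0,\gamma^*)$. If $q$ divides $N$, then the total variation distance between the laws of $\boldsymbol m^\infty$ under $P_N$ and $P_0$ tends to $0$.*

The proof (Appendix A) trades the tiny cluster for additions and deletions of background points that leave the margins unchanged. Each move is made where the background fluctuates enough to conceal it.

## 3. Detection

### 3.1 A first attempt: the composite likelihood ratio

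Apply Proposition 1 to axis $d$ alone. In dimension one, $\rho=\delta_d(\mu_{0d})$ and $q\in\{1,\infty\}$, so the critical exponent is $\gamma_d$. For $K=1$ this is the known Gaussian boundary [Cai and Wu 2014].

Suppose that $\gamma<\min_d\gamma_d$ in (2). Each marginal likelihood ratio, at the true parameter values, then tends to $1$ in probability under both hypotheses. So does their product, the composite likelihood ratio. It therefore misses the whole range $\gamma_\times<\gamma<\min_d\gamma_d$, in which we now show that detection is possible.

### 3.2 A test using all margins jointly

We ask whether *some* table with the observed margins is plausible. With $p_b=\int_{\mathcal B_b}f$, let

$$
T(f)=\min_{\boldsymbol n\in\mathcal F_{\boldsymbol m}}\ \sum_{b=1}^B\frac{(n_b-np_b)^2}{np_b},
$$

and reject $H_0$ when $T(f)>B\log n$. The test uses no information about the tiny cluster.

**Proposition 2 (Visibility).** *On fine grids, the level of this test is at most $1/\log n$. Let $\log N/\log n\to\gamma\in[0,\frac12)$. Under $P_N$, the test rejects w.h.p. in each of the following cases:*

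1. *$\gamma>\gamma^*$;*
2. *$\gamma<\gamma^*$, condition (A) holds, and $q$ does not divide $N$.*

The proof is in Appendix B.

### 3.3 The detection boundary

**Proposition 3 (Main result).** *Assume (A). In problem (2), the smallest risk of a test based on $\boldsymbol m^\infty$ converges to*

$$
\begin{cases}0&\text{if }\gamma>\gamma^*,\\ 1/q&\text{if }\gamma<\gamma^*.\end{cases}
$$

*The test of Section 3.2 attains these limits on every fine sequence of grids.*

*Proof.* Under $H_1$, the size $N$ of the tiny cluster is binomial and lies in $[n^\gamma/2,2n^\gamma]$ w.h.p. Given $N$, the sorted columns have their law under $P_N$. Propositions 1 and 2 hold along every sequence, so they hold uniformly over this interval. This settles the case $\gamma>\gamma^*$.

If $\gamma<\gamma^*$, then $q$ is finite and

$$
\mathbb P(q\mid N)=\frac1q\sum_{\omega^q=1}(1-\varepsilon+\varepsilon\omega)^n\longrightarrow\frac1q .
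$$

By Proposition 1, a test with type I error $\alpha$ has risk at least $\alpha+(1-\alpha)/q-o(1)\ge1/q-o(1)$. By Proposition 2, our test has risk at most $1/q+o(1)$. ∎

### 3.4 Unknown background

Let $T_K$ be the infimum of $T(f')$ over all mixtures $f'$ of $K$ Gaussian densities on $\mathbb R^D$.

**Proposition 4 (Adaptation).** *Assume that the $\pi_k$ are distinct and that, on each axis, $\mu_{1d},\dots,\mu_{Kd}$ are distinct. On each axis use the cut points $j/\lambda$, with $j\in\mathbb Z$ and $|j|\le\lambda^2$. Then Propositions 2 and 3 hold with $T_K$ in place of $T(f)$.*

The proof is in Appendix C. Thus about $4D\log n$ counters and the value of $K$ give the same limiting risk as the sorted columns with all parameters known.

## 4. Examples

### 4.1 Two variables: a cluster hidden in both margins

**Proposition 5 (Planar case).** *Let $D=2$ and let $\mu_0$ be $r$-covered. Form the bipartite graph on the $r$-blocks in which each background mean joins its two blocks. Then $q(r)=1$ if the two blocks of $\mu_0$ are connected, and $q(r)=\infty$ otherwise.*

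*Proof.* The alternating sum of the signatures along a connecting path equals $s_r(\mu_0)$. If there is no path, consider the connected component of the first block of $\mu_0$. Give weight $1$ to its blocks on axis 1, weight $-1$ to its blocks on axis 2, and weight $0$ to all other blocks. This linear form vanishes on the background signatures and equals $1$ on $s_r(\mu_0)$. ∎

Take identity matrices $\Sigma_k$, with $\mu_1=(0,0)$, $\mu_2=(\Delta,\Delta)$ and $\mu_0=(0,\Delta)$. In the non-identifiability example of Antonazzo et al., this amounts to adding a tiny red component to the blue mixture. Since $\delta_d(t)\le|t-\mu_{0d}|$ and $\rho=\Delta/2$,

$$
\gamma_1=\gamma_2=\tfrac12,\qquad \gamma^*=\tfrac12\big(1-\Delta^2/4\big)_+ .
$$

Every exponent in $[0,\frac12)$ is reached by such a cluster, although neither margin detects it for any $\gamma<\frac12$.

The effect is already strong at realistic sizes. In unscaled units, take $n=10^6$, identity covariances, two equal clusters at $(-4,-4)$ and $(4,4)$, and a cluster of proportion $10^{-4}$ at $(-4,4)$.

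- **One margin.** The $\chi^2$ divergence between the hypotheses is at most $e^{n\varepsilon^2}-1<0.0101$. Every test has risk above $0.94$.

- **Both margins, two bins each.** Let $S=\#\{x_{i2}>0\}-\#\{x_{i1}>0\}$, a sum of independent terms in $\{-1,0,1\}$. Under $H_0$, the expected number of terms of each sign is about $31.67$. Under $H_1$, that of positive terms exceeds $131.6$ and that of negative terms stays below $31.68$. Chernoff bounds with parameters $0.6$ and $-0.4$ show that rejecting when $S\ge40$ has both errors below $10^{-5}$.

### 4.2 Three variables: detection by congruence

Put four background clusters at the vertices $000$, $110$, $101$, $011$ of a large cube, and the tiny cluster at $100$. Each background point has an even number of high coordinates. An odd total therefore reveals the tiny cluster. The construction extends to every modulus.

**Proposition 6 (Every order occurs).** *Let $\nu\ge2$, $D=3$ and $\Sigma_k=I$. Place the background means at the points $3(i,j,l)$ with $0\le i,j,l<\nu$ and $i+j+l\equiv0\pmod\nu$. Let $\mu_0=(3,0,0)$. Then (A) holds, $q=\nu$ and $\gamma^*=\frac12$.*

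*Proof.* For $r\le3/2$, each axis has $\nu$ blocks, which we index modulo $\nu$. Let $x_i,y_j,z_l$ be their classes modulo the background signatures, so that $x_i+y_j+z_{-i-j}=0$.

Comparing the relations for $(i+1,0)$ and $(i,1)$ gives $x_{i+1}-x_i=y_1-y_0$ for all $i$. Summing over $i$ yields $\nu(x_1-x_0)=0$. The class of $s_r(\mu_0)$ is $x_1-x_0$, so $q(r)$ divides $\nu$. Sending each block to its index defines a homomorphism to $\mathbb Z/\nu\mathbb Z$ that maps this class to $1$. Hence $q(r)=\nu$ and $\rho=0$.

Finally, $\gamma_d=\frac12$ as in Section 4.1, and (A) holds because $2$ is not a multiple of $3$. ∎

In this example a single extra point is detected w.h.p., while $\nu\lfloor n^{0.49}\rfloor$ extra points are invisible to every test. Exact alignment is not needed. Moving each coordinate of each mean by less than $1/4$ leaves the signatures unchanged for $\frac12\le r\le\frac54$. It therefore preserves (A), $q=\nu$ and $\gamma^*>0$.

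## 5. Discussion

**Sum-up.** Marginal counts can reveal a tiny cluster at a size polynomially smaller than any single margin allows. Reliable detection is governed by the marginal exponents and by linear dependence among the signatures over $\mathbb Q$. The power that remains below the boundary is governed by their dependence over $\mathbb Z$.

**Limits and open questions.**

- The results concern detection. Estimating the tiny cluster is a further problem, as is the critical case $\gamma=\gamma^*$.
- The statistic $T(f)$ needs only $\boldsymbol m$, but it is an integer program with $B$ variables. We claim no efficient algorithm for large $D$, or for $T_K$. The linear and modular checks of Appendix B are cheap once chosen.
- A single stray observation can spoil a congruence. The linear statistics used above $\gamma^*$ tolerate any bounded number of such observations.

## Appendix A. Proof of Proposition 1

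We hide a few points among many uniform ones, in the spirit of the privacy blanket of Balle et al. [2019].

**Lemma 1.** *Let $U$ be a probability law on $\mathbb R$. Take $\ell$ draws from $U$, and $k$ further draws whose densities $g_i$ with respect to $U$ are at most $M$, all independent. The sorted sample is within total variation $\frac12(e^{Mk^2/\ell}-1)^{1/2}$ of a sorted sample of $\ell+k$ draws from $U$.*

*Proof.* In random order, the sample has density $\mathbb E_\iota\prod_ig_i(y_{\iota(i)})$ with respect to $U^{\otimes(\ell+k)}$, where $\iota$ is a uniform injection. The second moment of this density is at most $\mathbb EM^H$, where $H$ counts the positions shared by two independent injections.

A fixed set of $h$ positions lies in the range of $\iota$ with probability at most $(k/\ell)^h$. Expanding $M^H=(1+(M-1))^H$ therefore gives $\mathbb EM^H\le(1+Mk/\ell)^k$. Conclude with $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

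### Step 1. An auxiliary grid

Fix $\gamma<\gamma'<\gamma''<\gamma^*$ and put $g=\gamma''-\gamma'$. For $0\le\tau\le\gamma'$, let
$$r_\tau=\sqrt{1-2(\gamma''-\tau)}\in(0,1).$$
Since $\gamma''<\gamma_\times$, we have $r_0>\rho$. Hence $Q=q(r_0)$ is a finite multiple of $q$.

Choose $\bar r<1$ with $q(\bar r)=q$, and $\kappa\in(0,g/3]$ with $\bar r+\kappa<1$. Put $w(r)=1-(r+\kappa)^2$. Then

$$
w(\bar r)>0,\qquad w(r_\tau)\ge1-r_\tau^2-3\kappa\ge2(\gamma'-\tau)+g. \tag{3}
$$

Cut each axis into half-open *slots* of a fixed length $\eta\le1$, and call their products *cubes*. For a slot $j$ on axis $d$, let

$$
\tau_j=\inf_{t\in j}\frac{(t-\mu_{0d})^2}{\sigma_{0d}^2},\qquad v_j=\gamma'-\tau_j .
$$

Call $j$ *active* if $v_j\ge0$. Active slots lie in a bounded set independent of $\eta$. We can therefore fix $\eta$ so small that:

- every cube has diameter at most $\kappa$ in each norm $\|\cdot\|_k$;
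- $\|x-\mu_0\|_0^2$ varies by at most $g/2$ on each cube whose sides are all active.

Let $e_j$ be the basis vector of slot $j$. For a cube $c$, let $a(c)$ be the sum of the $e_j$ over its $D$ sides. For a point $x$, let $a(x)$ be the vector of its cube. Put

$$
u(c)=1-\min_{1\le k\le K}\ \sup_{x\in c}\|x-\mu_k\|_k^2<1 .
$$

The set $\mathcal C=\{c:u(c)>0\}$ is finite. For $w>0$, let $\Lambda(w)$ be the group generated by the $a(c)$ with $u(c)\ge w$. None of these objects depends on $n$.

### Step 2. Available moves

For a slot $j$ on axis $d$, let $j^0$ be the slot of that axis containing $\mu_{0d}$. We claim the following.

- **(a)** Each active slot $j$ is a side of a cube $c$ with $u(c)\ge2v_j+g$.
- **(b)** For each active slot $j$, we have $e_j-e_{j^0}\in\Lambda(2v_j+g)$.
- **(c)** We have $Q\,a(\mu_0)\in\Lambda(2\gamma'+g)$ and $q\,a(\mu_0)\in\Lambda(w(\bar r))$.

Let $r$ be $\bar r$ or some $r_\tau$, and let $t\in I_{kd}(r)$. The point
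$$x=\mu_k+(t-\mu_{kd})\,\sigma_{kd}^{-2}\,(\Sigma_k)_{\cdot d}$$
satisfies $x_d=t$ and $\|x-\mu_k\|_k<r$. Every cube whose closure contains $x$ thus has $u(c)\ge w(r)$. If $t$ separates two adjacent slots, two of these cubes differ only by those two slots. Since blocks are intervals, telescoping gives

$$
e_j-e_{j'}\in\Lambda(w(r))\quad\text{whenever $j$ and $j'$ meet the same $r$-block.} \tag{4}
$$

Now let $j$ be active. For every $t$ between $\mu_{0d}$ and the nearest point of the closure of $j$,
$$\tfrac12(1-\delta_d(t)^2)_+\ge\gamma_d-\tau_j>\gamma''-\tau_j,$$
so $\delta_d(t)<r_{\tau_j}$. As blocks are open, $j$ and $j^0$ meet the same $r_{\tau_j}$-block. With (3) and (4), this proves (a) and (b).

For (c), write $q(r)s_r(\mu_0)=\sum_k\alpha_ks_r(\mu_k)$ with integers $\alpha_k$. In the vector $q(r)a(\mu_0)-\sum_k\alpha_ka(\mu_k)$, the coefficients of the means that project into any one block sum to zero. By (4), this vector lies in $\Lambda(w(r))$. So does each $a(\mu_k)$ with $k\ge1$, because its cube has $u\ge1-\kappa^2$. Taking $r=r_0$ and $r=\bar r$ proves (c).

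### Step 3. Making the tiny points uniform in their cubes

Put $p_c=n^{u(c)-1}$ for $c\in\mathcal C$, and $p=\sum_cp_c\to0$. By (1), $f\ge\eta^{-D}p_c$ on $c$ for large $n$. Hence
$$f=\sum_{c\in\mathcal C}p_cU_c+(1-p)f^{\rm res},$$
where $U_c$ is the uniform density on $c$ and $f^{\rm res}$ is a density. Accordingly, give each background point a *type*, either a cube of $\mathcal C$ or "residual". The type of a tiny point is its cube.

Let $L_c$ and $L'_c$ count the background points of type $c$ under $P_0$ and $P_N$ respectively. Let $N_j$ count the tiny points with a coordinate in slot $j$. By (1) and Markov's inequality, w.h.p.

$$
N_j\le n^{v_j}\ \text{ for active }j,\qquad N_j=0\ \text{ for all other }j. \tag{5}
$$

Also, w.h.p. $L'_c\ge n^{u(c)}/2$ for all $c\in\mathcal C$. Condition on types satisfying these bounds.

For $d=1,\dots,D$ in turn, replace coordinate $d$ of every tiny point by an independent uniform value in its slot. At stage $d$, condition also on the residual points and on the current coordinates along the other axes. The remaining coordinates are independent, and those of background points are uniform in their slots. By the choice of $\eta$, those of tiny points have density at most $M=n^{g/2}$ relative to the uniform law.

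By (a), each active slot $j$ contains $\ell_j\ge n^{2v_j+g}/2$ uniform background values. Hence $MN_j^2/\ell_j\le2n^{-g/2}$. Apply Lemma 1 to each of the finitely many active slots. It shows that all the replacements together change the law of $\boldsymbol m^\infty$ by $o(1)$.

After the replacements, every non-residual point has independent uniform coordinates given its type. The sorted columns can thus be generated from the vector of slot counts

$$
W'=\sum_cL'_c\,a(c)+\sum_jN_je_j .
$$

One draws $W'_j$ uniform values in each slot $j$, and completes the columns to length $n$ with independent points from $f^{\rm res}$. Under $P_0$, the same procedure applies to $W=\sum_cL_c\,a(c)$. It remains to show that $\mathrm{TV}(W',W)\to0$.

### Step 4. Absorbing the counts

Since $q$ divides both $N$ and $Q$, we can write $N=\alpha Q+\alpha'q$ with integers $0\le\alpha\le n^{\gamma'}$ and $0\le\alpha'<Q$. Then

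$$
\sum_jN_je_j=\alpha\,Qa(\mu_0)+\alpha'\,qa(\mu_0)+\sum_jN_j(e_j-e_{j^0}).
$$

On the event (5), substitute fixed integer representations given by (b) and (c). This yields $\sum_jN_je_j=\sum_{c\in\mathcal C}z_c\,a(c)$, where the integers $z_c$ depend only on the tiny points and satisfy

$$
|z_c|\le C\big(1+n^{(u(c)-g)/2}\big)
$$

for a constant $C$. Thus $W'=\sum_c(L'_c+z_c)\,a(c)$, with $L'$ independent of the tiny points.

We use three standard bounds.

- $\mathrm{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ [Barbour and Hall 1984].
- $\mathrm{TV}(\mathrm{Poi}(\ell),\mathrm{Poi}(\ell'))\le|\sqrt\ell-\sqrt{\ell'}|$, by the Hellinger distance.
- For $Y\sim\mathrm{Poi}(\ell)$, unimodality gives $\mathrm{TV}(Y+1,Y)=\max_i\mathbb P(Y=i)\le\ell^{-1/2}$.

Independent Poisson variables are multinomial given their total. The first bound therefore puts each of $L$ and $L'$ within $p$ of a vector of independent Poisson variables with the same means. Conditionally on the tiny points, and uniformly on (5), we obtain

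$$
\mathrm{TV}(L'+z,L)\le2p+\sum_{c\in\mathcal C}\Big(\frac N{\sqrt n}+\frac{|z_c|}{n^{u(c)/2}}\Big)\longrightarrow0 .
$$

Hence $\mathrm{TV}(W',W)\to0$. ∎

## Appendix B. Proof of Proposition 2

The true table belongs to $\mathcal F_{\boldsymbol m}$, and its Pearson statistic has mean $B-1$ under $H_0$. Markov's inequality gives the level. Below we use the fact that, on fine grids, the bins meeting a fixed bounded interval have lengths tending to $0$ uniformly.

### Case 1: a linear statistic

We construct constants $r\in(0,1)$ and $\tau\ge0$ with

$$
\tau+\tfrac12(1-r^2)<\gamma, \tag{6}
$$

and uniformly bounded functions $h_d$ that are constant on bins. For large $n$, the function $h(x)=\sum_dh_d(x_d)$ will have two properties:

- it vanishes on every box $\mathcal R_k(r)$;
- its sum over the tiny points is at least $\frac12Nn^{-\tau}$ w.h.p.

*Suppose that $\gamma_d<\gamma$ for some $d$.* Let $t$ attain the minimum defining $\gamma_d$. Then $\delta_d(t)>0$, because $\gamma<\frac12$. Choose $r<\min(\delta_d(t),1)$ and $\tau>(t-\mu_{0d})^2/\sigma_{0d}^2$ satisfying (6). These two inequalities persist for all points of an open interval $J$ around $t$.

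Let $h$ indicate that $x_d$ lies in a bin contained in $J$. It vanishes on the boxes. For large $n$, its sum over the tiny points is binomial with mean at least $Nn^{-\tau}\to\infty$, as required.

*Otherwise $\gamma_\times<\gamma\le\min_d\gamma_d$.* Taking $t=\mu_{0d}$ in the definition of $\gamma_d$ gives
$$\delta_d(\mu_{0d})\le\sqrt{1-2\gamma}<\min(\rho,1).$$
Choose $\sqrt{1-2\gamma}<r<r'<\min(\rho,1)$ and $\tau=0$. Then $\mu_0$ is $r'$-covered and $q(r')=\infty$, so $s_{r'}(\mu_0)$ lies outside the rational span of the background signatures. Some linear form thus vanishes on these signatures and equals $1$ on $s_{r'}(\mu_0)$.

On a bin contained in an $r'$-block, let $h_d$ be the coefficient of that block in this form. Put $h_d=0$ on the other bins. For large $n$, $h$ vanishes on the boxes $\mathcal R_k(r)$ and equals $1$ on a fixed neighbourhood of $\mu_0$. Its sum over the tiny points is therefore $N(1+o_P(1))$.

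*Conclusion.* By (1), both $\mathbb E_fh$ and $\mathbb E_fh^2$ are $O(n^{-r^2})$. Inequality (6) and $\gamma<\frac12$ imply $\tau<r^2$. Hence $S=\sum_ih(x_i)$ satisfies, w.h.p.,

$$
S-n\mathbb E_fh\ \ge\ \tfrac12Nn^{-\tau}-O(Nn^{-r^2})-O_P\big(n^{(1-r^2)/2}\big)\ \ge\ \tfrac14Nn^{-\tau}. \tag{7}
$$

Since $h$ is additive, $\sum_bn_bh(\mathcal B_b)=S$ for every table in $\mathcal F_{\boldsymbol m}$. The Cauchy–Schwarz inequality then gives

$$
T(f)\ge\frac{(S-n\mathbb E_fh)^2}{n\,\mathbb E_fh^2}\ge n^{2\gamma-2\tau-(1-r^2)+o(1)} . \tag{8}
$$

The exponent is positive by (6), whereas $B\log n=n^{o(1)}$.

### Case 2: a congruence

By (A), we can choose $1<r<r'$ with $q(r')=q$. For large $n$, every bin meeting $I_{kd}(r)$ is contained in $I_{kd}(r')$. Let $\Pi(\boldsymbol m)$ record, for each $r'$-block, the total count of the bins contained in it. Let $\Gamma=\sum_{k\ge1}\mathbb Z\,s_{r'}(\mu_k)$.

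By (1), w.h.p. all background points lie in $\bigcup_k\mathcal R_k(r)$. Fix $\gamma'\in(\gamma,\gamma^*)$. Then w.h.p., on each axis $d$, all tiny coordinates lie in the interval $\{(t-\mu_{0d})^2\le\gamma'\sigma_{0d}^2\}$. On this interval $\delta_d<1$, because $\gamma'<\gamma_d$. So the interval lies in the $1$-block of $\mu_{0d}$.

It follows that $\Pi(\boldsymbol m)\in Ns_{r'}(\mu_0)+\Gamma$. Since $q$ does not divide $N$, we get $\Pi(\boldsymbol m)\notin\Gamma$.

A table supported on cells meeting $\bigcup_k\mathcal R_k(r)$ would give $\Pi(\boldsymbol m)\in\Gamma$. Hence every table in $\mathcal F_{\boldsymbol m}$ has $n_b\ge1$ in some cell disjoint from these boxes. For that cell $np_b\le Dn^{1-r^2}$, so

$$
T(f)\ge(1-o(1))\,n^{r^2-1}/D>B\log n .
$$

∎

## Appendix C. Proof of Proposition 4

Write the parameters of a competing mixture $f'$ as $(\pi'_k,\mu'_k,\Sigma'_k/\lambda^2)$.

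**Lemma 2.** *Under the assumptions of Proposition 4, suppose that all marginal bin probabilities of $f'$ and $f$ differ by at most $\epsilon_n\to0$. Then, after relabelling and uniformly in $f'$,*
$$
|\pi'_k-\pi_k|+\lambda|\mu'_{kd}-\mu_{kd}|+|\sigma'_{kd}-\sigma_{kd}|=O(\epsilon_n).
$$

*Proof.* It suffices to show that every sequence of such mixtures has a subsequence satisfying the bound. Multiply axis $d$ by $\lambda$, so that the cut points become integers. Put $j_k=\lfloor\lambda\mu_{kd}\rfloor$ and $\theta_k=(\pi_k,\lambda\mu_{kd}-j_k,\sigma_{kd})$. With $\Phi$ the standard normal distribution function, define

$$
F_i(\pi,m,\sigma)=\pi\Big[\Phi\Big(\frac{i+1-m}\sigma\Big)-\Phi\Big(\frac{i-m}\sigma\Big)\Big],\qquad i\in\mathbb Z .
$$

Pass to a subsequence along which $\theta_k\to\theta_k^\infty$, and along which the mass given by component $l$ of $f'$ to the bin $[j_k+i,j_k+i+1)$ converges for all $k,l,i$. Say that $l$ is *attached* to $k$ if one of these limits is positive. In that case $\sigma'_{ld}$ and $\lambda\mu'_{ld}-j_k$ are bounded.

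The $j_k$ drift apart, so each $l$ is attached to at most one $k$. Each $k$ needs at least one attached component. Attachment is therefore a bijection, and we relabel by it.

The vector $\theta'_k=(\pi'_k,\lambda\mu'_{kd}-j_k,\sigma'_{kd})$ is bounded, and $F_i(\theta'_k)\to F_i(\theta_k^\infty)>0$ for every $i$. This keeps $\sigma'_{kd}$ away from $0$. The values $F_i(\theta)$ determine $\theta$, so $\theta'_k\to\theta_k^\infty$. As the $\pi_k$ are distinct, the relabelling is the same on every axis.

The Jacobian of $(F_0,F_1,F_2)$ is invertible. Indeed, the derivative in a nonzero direction integrates, over each bin, a Gaussian density times one nonzero polynomial of degree at most two. Such integrals cannot vanish on three disjoint bins.

The contributions of the other components to these three bins have gradients tending to $0$. Hence, for some $c>0$,
$$c\,|\theta'_k-\theta_k|\le\epsilon_n+o(1)\max_l|\theta'_l-\theta_l|.$$
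Taking the maximum over $k$ finishes the proof. ∎

*Proof of Proposition 4.* The grids are fine. The bound on the level holds because $T_K\le T(f)$.

Suppose that $T(f')\le2B\log n$. By Cauchy–Schwarz, the marginal bin probabilities of $f'$ are within $\sqrt{2B\log n/n}$ of $\boldsymbol m/n$. Those of $f$ are within $O_P(n^{-1/2})$ of $\boldsymbol m/n$ under $P_N$, since $N=o(\sqrt n)$. So w.h.p. every such $f'$ satisfies the hypothesis of Lemma 2 with $\epsilon_n=n^{-1/2}(\log n)^{D+1}$. It is therefore enough to show that $T(f')$ exceeds a positive power of $n$, uniformly over the mixtures satisfying that hypothesis.

By Lemma 2 and (1), for fixed $r$, these mixtures give mass at most $n^{-r^2+o(1)}$ to the complement of $\bigcup_k\mathcal R_k(r)$. Case 2 of Appendix B therefore applies unchanged.

In Case 1, the same bound gives $\mathbb E_{f'}h^2\le n^{-r^2+o(1)}$. Since $h$ vanishes on $\mathcal R_k(r)$, each $h_d$ is constant on $I_{kd}(r)$, and $\sum_dh_d(\mu_{kd})=0$. Thus

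$$
\mathbb E_{f'}h=\sum_{k=1}^K\sum_{d=1}^D\int_{\mathbb R\setminus I_{kd}(r)}\big(h_d(t)-h_d(\mu_{kd})\big)\,\pi'_k\,\phi'_{kd}(t)\,dt,
$$

where $\phi'_{kd}$ is the $d$-th marginal density of component $k$ of $f'$. The derivatives of this expression in the parameters are Gaussian tail integrals with polynomial factors. They are at most $n^{-r^2+o(1)}$ along the segment joining the parameters of $f$ and $f'$. Consequently,

$$
n\,|\mathbb E_{f'}h-\mathbb E_fh|\le n^{1/2-r^2+o(1)}=o\big(n^{(1-r^2)/2}\big).
$$

So (7) and (8) hold with $f'$ in place of $f$, uniformly. This proves Proposition 2 for $T_K$, and Proposition 3 follows as before. ∎

## References

- Antonazzo, F., Biernacki, C., Keribin, C. (2021). Frugal Gaussian clustering of huge imbalanced datasets through a bin-marginal approach. Working Group on Model-Based Clustering, Athens. hal-03505673.
- Bai, Z., Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.
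- Balle, B., Bell, J., Gascón, A., Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.
- Barbour, A. D., Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95.
- Bhangale, A., Khot, S., Minzer, D. (2022). On approximability of satisfiable $k$-CSPs: I. *STOC*.
- Cai, T. T., Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60. arXiv:1211.2265.
- *Causal discovery from batched marginal tables: information loss, sharp thresholds and finite-sample recovery.* arXiv:2612.47709.
- DeGroot, M. H., Feder, P. I., Goel, P. K. (1971). Matchmaking. *Ann. Math. Statist.* 42.
- Diaconis, P., Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.
- Donoho, D., Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
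- Gao, C., Ma, Z. (2021). Testing equivalence of clustering. arXiv:1910.12797.
- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Jiao, S., Wu, Y., Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.
- Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.
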